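# The Sharp Extrapolation Radius for the Global Optimum of Gaussian Support Vector Regression

Claude

*Autonomous unpublished manuscript*

We determine how far outside its data the global maximizer of a Gaussian support vector regression can lie. The regression function is nonconstant, has kernel width $\sigma$ and at most $n$ support vectors in $\mathbb R^d$, and is maximized over all of $\mathbb R^d$. Its coefficients sum to zero, and we show that this constraint keeps every global maximizer within $O(\sigma\sqrt n)$ of the convex hull of the support vectors, in every dimension. If $n\to\infty$ and $\min(d,n)/n\to\alpha$, the worst-case distance is asymptotic to $\sigma\sqrt{\Psi(\alpha)n}$ for an explicit function $\Psi$. This function increases from $\Psi(0)=2$ until $\alpha=1-1/\sinh1\approx0.149$, and then equals $(e+1)/(e-1)$. No separation of the support vectors and no bound on the coefficients is assumed. Examples show that no such bound holds for local maximizers, or when the constraint is dropped.

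## 1. Introduction

Process parameters are often chosen by fitting a support vector regression (SVR) to experiments and then optimizing the fitted function [1, 2]. Li, Liu and Zhu [1] do this for the hot pressing of medium density fibreboard. Their experiments use temperatures of 170–190°C and moisture contents of 8–12%, yet one of their computed optima is 159.5°C and 6.0%. This suggests a question about the model itself: how far outside the data can the optimum of a Gaussian SVR lie?

For positive coefficients, all modes lie in the convex hull of the centres [3]; see [4] for unequal covariances. For signed coefficients, two Gaussians can already have their maximum arbitrarily far away. SVR coefficients are signed, but the dual problem forces them to sum to zero.

The closest results we know concern $|f|$ rather than $f$. If $n$ centres on a line coalesce, a Gaussian sum becomes $P(s)e^{-s^2/2}$ with $\deg P<n$. By the theory of Mhaskar and Saff [5], its modulus is then largest in $[-\sqrt{2n},\sqrt{2n}]$. Erdélyi proved Bernstein and Remez inequalities for arbitrary centres [6, 7], and Nielsen [8] used coalescing centres to disprove multivariate Bernstein inequalities. These results do not locate the maximizer of $f$, because $\max f$ can be exponentially smaller than $\max|f|$, even when the coefficients sum to zero.

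In this paper, we find the asymptotically exact worst-case distance for every limiting ratio of dimension to number of support vectors. It is $(1+o(1))\sigma\sqrt{2n}$ when $d=o(n)$. When the dimension is unrestricted, it is

$$(1+o(1))\,\sigma\sqrt{\frac{e+1}{e-1}\,n}.$$

The larger constant comes from dividing the centres between two tasks. About $D$ of them can spread the positive mass over a sphere in $D$ dimensions, at height about $e^{-D/2}$. The others then need only produce a distant peak of that height. The main difficulty is to prove that a centre cannot serve both purposes.

Section 2 lists the known results that we use. Section 3 formulates the problem. Section 4 proves matching upper and lower bounds. Section 5 gives examples and values of the constant.

*Notations.* Put $G(x)=e^{-|x|^2/2}$ in every dimension, and $f_+=\max(f,0)$. Norms are normalized so that $G$ has norm one:

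$$\|f\|_p=\Big(\int|f|^p\Big/\int G^p\Big)^{1/p},\qquad \|f\|_\infty=\sup|f|.$$

On $\mathbb R^0$ all these norms are the absolute value. The singular values of an operator $S$ are $\mu_1(S)\le\mu_2(S)\le\cdots$. We write $\omega=\sqrt{n\log n}$, and $c,C$ denote positive absolute constants.

## 2. Preliminaries

### 2.1. Gaussian Sums

**Definition 1.** $\mathcal G_n(\mathbb R^d)$ is the set of sums $f=\sum_i a_iG(\cdot-z_i)$ with at most $n$ distinct centres $z_i$ and nonzero real coefficients. The set of centres is $Z(f)$. We call $f$ *balanced* if $\sum_i a_i=0$, or equivalently $\int f=0$.

The restriction of a Gaussian sum to an affine subspace is a Gaussian sum with projected centres. We use three further facts.

(i) *Descartes' rule* [9]. A nonzero sum $\sum b_je^{t_js}$ with increasing real exponents has at most as many real zeros, with multiplicity, as $(b_j)$ has sign changes.

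(ii) *Bernstein's inequality* [6]. For $\phi\in\mathcal G_n(\mathbb R)$,
$$\|\phi'\|_\infty\le C\sqrt n\,\|\phi\|_\infty.\tag{1}$$

(iii) *Coalescence.* If $\deg P<k$, then $PG$ is a combination of $G,G',\dots,G^{(k-1)}$. Replacing derivatives by difference quotients exhibits $PG$ as a uniform limit of sums with centres among $0,-h,\dots,-(k-1)h$. If $\int PG=0$, the coefficient of $G$ vanishes, so these sums are balanced.

### 2.2. Entropy

Write $\mathrm h$ for differential entropy and $I$ for mutual information. For independent $X,Y$ in $\mathbb R^d$ with finite entropies and second moments, the entropy power inequality [10] gives

$$e^{2\mathrm h((X\pm Y)/\sqrt2)/d}\ge\tfrac12\big(e^{2\mathrm h(X)/d}+e^{2\mathrm h(Y)/d}\big).\tag{2}$$

If every conditional density of $W$ given $U$ is at most $e^L$ times one fixed probability density, then $I(U;W)\le L$. This follows from the nonnegativity of relative entropy.

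### 2.3. Hermite Polynomials

Let $H_k$ be the orthonormal polynomials of the standard normal law. The largest zero of $H_k$ is $(2+o(1))\sqrt k$ [11, Theorem 6.32]. For fixed $\theta>0$ and $s=\sqrt{4k+2}\cosh\theta$, the Plancherel–Rotach formula [11, Theorem 8.22.9] gives

$$H_k(s)^2G(s)=\exp\big(-k(\sinh2\theta-2\theta)+o(k)\big).\tag{3}$$

## 3. Extrapolation Problem in Support Vector Regression

### 3.1. Regression Model

Rescale the inputs so that $\sigma=1$. Given responses $Y$, the model of [1, (16)] is $b+\sum a_iG(\cdot-z_i)$, where $a$ solves

$$\min\ \tfrac12a^TQa-Y^Ta+\gamma\sum_i|a_i|\qquad\text{s.t.}\quad\sum_i a_i=0,\quad|a_i|\le C_0.\tag{4}$$

Here $\gamma\ge0$, $C_0>0$, and $Q$ is the kernel matrix plus a positive multiple of the identity.

Up to its intercept, every fitted function is therefore a balanced sum. So is every weighted combination of fits with a common width, as in [1, (23)]. Conversely, take any balanced sum and scale it so that $|a_i|\le C_0$. Its coefficients are the unique solution of (4) for $Y=Qa+\gamma\operatorname{sgn}a$. Thus the possible maximizers of SVR models are exactly those of balanced sums.

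A nonzero balanced sum $f$ attains a positive maximum and a negative minimum. The minimum is a stationary point, so $-f$ is not pseudoconvex on $\mathbb R^d$, contrary to the assertion after [1, (19)]. We study the true global maximizers and make no use of that assertion.

### 3.2. General Model

**Definition 2.** For $n\ge2$ and $d\ge1$, the *extrapolation radius* $\mathcal R(n,d)$ is the supremum of $\operatorname{dist}(x^*,\operatorname{conv}Z(f))$ over all nonzero balanced $f\in\mathcal G_n(\mathbb R^d)$ and all global maximizers $x^*$ of $f$.

For $0\le\alpha\le1$, define

$$\Psi(\alpha)=\inf_{0<\theta\le1/2}\big(2\theta+(1-2\theta)\alpha\big)\coth\theta.\tag{5}$$

The derivative in $\theta$ has the sign of $(1-\alpha)(\sinh2\theta-2\theta)-\alpha$. Put $\alpha_*=1-1/\sinh1$. For $\alpha\le\alpha_*$, let $\theta_\alpha\in[0,1/2]$ solve $\sinh2\theta-2\theta=\alpha/(1-\alpha)$. Then

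$$\Psi(\alpha)=\begin{cases}2(1-\alpha)\cosh^2\theta_\alpha,&0\le\alpha\le\alpha_*,\\[2pt] \coth\frac12=\dfrac{e+1}{e-1},&\alpha_*\le\alpha\le1.\end{cases}\tag{6}$$

The function $\Psi$ is continuous, and it is strictly increasing on $[0,\alpha_*]$.

## 4. Main Results

### 4.1. Estimates for Gaussian Sums

The first lemma combines the classical comparison argument for Descartes systems [9] with the weighted maximum principle of [5].

**Lemma 3.** *If $\phi\in\mathcal G_m(\mathbb R)$ has all its centres in $(-\infty,0]$, then for $R\ge0$ and $\theta>0$,*

$$|\phi(R)|\le m\exp\big(m\theta-\tfrac12R^2\tanh\theta\big)\|\phi\|_\infty.\tag{7}$$

*The same bound holds for $|f(x)|$ when $f\in\mathcal G_m(\mathbb R^d)$ and $R=\operatorname{dist}(x,\operatorname{conv}Z(f))$.*

*Proof.* We may assume that $R>0$, that $\|\phi\|_\infty=1$, and that the centres are $t_1<\dots<t_m\le0$. Put $a=R/\cosh\theta$. Choose $x_1<\dots<x_m$ in $[-a,a]$ maximizing $\prod_kG(x_k)\prod_{j<k}|x_j-x_k|$. Let $u_t\in\operatorname{span}\{e^{t_js}\}$ interpolate the values $(-1)^{m-k}/G(x_k)$ at the points $x_k$.

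By Descartes' rule, the $k$th Lagrange function of this span has sign $(-1)^{m-k}$ on $(x_m,\infty)$. Since $\phi/G$ lies in the span, $|\phi(R)|\le G(R)u_t(R)$. Also, $u_t$ has $m-1$ zeros and is eventually positive, so its $j$th coefficient has sign $(-1)^{m-j}$.

Increase one exponent $t_j$ to $t_j'$, preserving the order. The difference $u_{t'}-u_t$ has $m+1$ exponents and vanishes at all $x_k$. Hence its coefficients alternate and it has no other zero. Its coefficient at $t_j'$ has sign $(-1)^{m-j}$, so its top coefficient is positive. Thus $u_{t'}(R)>u_t(R)$.

Move the exponents to $h,2h,\dots,mh$, starting with the largest, and let $h\downarrow0$. We obtain $u_t(R)\le P(R)$, where $P$ is the polynomial of degree less than $m$ that interpolates the same values. By the choice of the $x_k$, we have $|P|G\le m$ on $[-a,a]$.

The function

$$P(a\cosh\zeta)\exp\big(-m\zeta-\tfrac14a^2(1+e^{-2\zeta})\big)$$

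is bounded and holomorphic on $\operatorname{Re}\zeta\ge0$. On the imaginary axis its modulus is $(|P|G)(a\cosh\zeta)\le m$. The maximum principle at $\zeta=\theta$ gives $|P(R)|G(R)\le m\exp(m\theta-\frac14a^2\sinh2\theta)$, which is (7).

In $\mathbb R^d$, restrict $f$ to the line through $x$ and its nearest point in $\operatorname{conv}Z(f)$. □

By coalescence, $\phi$ in (7) may also contain a term $P(s)G(s-t)$ with $t\le0$ and $\deg P<k$, counted as $k$ centres.

The next lemma uses the fact that an $n$-term Gaussian sum has rank at most $n$ after a beam splitter, which is known in quantum optics [12]. The link between Gaussian mixtures and small deficits in entropy inequalities appears, for positive mixtures, in [13].

**Lemma 4.** *If $n\ge2$, $d\le n$ and $f\in\mathcal G_n(\mathbb R^d)$, then $\|f\|_p\le e^{C\omega}\|f\|_q$ for all $p,q\in[1/2,\infty]$.*

*Proof.* Assume $d\ge1$ and $f\ne0$, and fix $p<\infty$. Let $X,Y$ be independent, with densities proportional to $|f|^p$ and $G^p$. Put $\Delta=\mathrm h(X)-\mathrm h(Y)$. Differentiation gives

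$$\frac{d}{dp}\log\|f\|_p=-\frac{\Delta}{p^2}.\tag{8}$$

The pair $U=(X+Y)/\sqrt2$, $W=(X-Y)/\sqrt2$ has density proportional to

$$\Big|\sum_ia_iG(u-z_i/\sqrt2)\,G(w-z_i/\sqrt2)\Big|^p.$$

Every conditional density of $W$ therefore has the form $|g|^p$, where $g$ lies in a fixed space of dimension $k\le n$ and $\int|g|^p=1$.

Among all elements of this space with $\int|g|^p=1$, choose $e_1,\dots,e_k$ with maximal absolute determinant. By Cramer's rule, every such element is $\sum c_je_j$ with $|c_j|\le1$. Hence

$$|g|^p\le n^{\max(p,1)}\cdot\frac1k\sum_j|e_j|^p,$$

and $I(U;W)\le L:=\max(p,1)\log n$. On the other hand, (2) gives

$$I(U;W)=\mathrm h(U)+\mathrm h(W)-\mathrm h(X)-\mathrm h(Y)\ge d\log\cosh(\Delta/d).$$

Since $\operatorname{arccosh}e^x\le x+\sqrt{2x}$, we get $|\Delta|\le L+\sqrt{2dL}$. Integrating (8) proves the lemma for $p,q\in[1/2,n]$.

By (1), $|f|\ge\frac12\|f\|_\infty$ on a cube of side $c/n$. As $d\le n$, this gives $\|f\|_\infty\le Cn\|f\|_n$. Conversely,

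$$\|f\|_n^n\le n^{d/2}\|f\|_\infty^{n-1}\|f\|_1\le n^{d/2}e^{C\omega}\|f\|_\infty^{n-1}\|f\|_n,$$

so $\|f\|_n\le Cn\|f\|_\infty$. Finally, $\|f\|_p\le e^{C\omega}\|f\|_\infty$ for $p>n$ follows from $\|f\|_p^p\le(p/n)^{d/2}\|f\|_\infty^{p-n}\|f\|_n^n$, and the same cube gives $\|f\|_\infty\le Cn\|f\|_p$. □

**Lemma 5.** *Let $D\le n$, $g\in\mathcal G_n(\mathbb R^D)$ and $\|g\|_\infty\le2$. For $1/2\le p<1$,*

$$\|g_+\|_1\le e^{C\omega}p^{-D/2}\|g_+\|_\infty^{1-p}.\tag{9}$$

*In particular, along any sequence with $\|g_+\|_1\ge e^{-o(n)}$, we have $\max g\ge e^{-D/2-o(n)}$.*

*Proof.* Integrate $g_+\le\|g_+\|_\infty^{1-p}|g|^p$ and apply Lemma 4. For the last assertion, let $n\to\infty$ and then $p\uparrow1$, using $\log p/(1-p)\to-1$. □

### 4.2. The Annihilation Operator

Write $x=(s,y)$ and $z_i=(t_i,w_i)$ in $\mathbb R\times\mathbb R^{d-1}$. Let $V$ be the complex span of the functions $G(\cdot-z_i)$, with the norm $\|\cdot\|_2$. The operator $A=\partial_s+s$ multiplies $G(\cdot-z_i)$ by $t_i$. Let $T$ be its restriction to $V$, and define

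$$(\Pi_sg)(y)=\pi^{-1/2}\int g(u,y)\,G(u-s)\,du.$$

**Lemma 6.** *We have $TT^*-T^*T\le2$ and $\|T\|\le\max_i|t_i|+n$. For $\zeta\in\mathbb C\setminus\{t_i\}$,*

$$\prod_j\Big(1+\frac n{\mu_j(T-\zeta)^2}\Big)\le e^n\prod_i\Big(1+\frac n{|t_i-\zeta|^2}\Big).\tag{10}$$

*Proof.* For $g\in V$, the vector $T^*g$ is the projection of $A^*g$ onto $V$. Since $AA^*-A^*A=2$, we get $\|T^*g\|_2^2\le\|Tg\|_2^2+2\|g\|_2^2$.

Choose an orthonormal basis in which $T$ is upper triangular, with diagonal $(t_i)$. Summing the first $k$ diagonal entries of $TT^*-T^*T$ gives $\sum_{i\le k<j}|T_{ij}|^2\le2k$. Summing over $k$ shows that the numbers $c_j=\sum_{i<j}|T_{ij}|^2$ satisfy $\sum_jc_j\le n^2$. This proves the norm bound.

With $S=T-\zeta$, Hadamard's inequality gives

$$\det(S^*S+n)\le\prod_j\big(|t_j-\zeta|^2+n+c_j\big)\le e^n\prod_j\big(|t_j-\zeta|^2+n\big).$$

Divide by $\det S^*S=\prod_j|t_j-\zeta|^2$. □

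The next lemma turns a very weak lower bound for $\Pi_{s_0}$ into many small singular values of $T-s_0$.

**Lemma 7.** *Let $\varepsilon>0$. If $\|\Pi_{s_0}g\|_2^2\ge\varepsilon\|g\|_2^2$ on a $D$-dimensional subspace of $V$, then*

$$\sum_{j\le D}\mu_j(T-s_0)^2\le8n\Lambda,\qquad\Lambda=\log(1+1/\varepsilon).$$

*Proof.* Translate so that $s_0=0$. Expand $g=\sum_k\chi_k(s)g_k(y)$ in the orthonormal Hermite functions, where $\chi_0=G$ and $A\chi_k=\sqrt{2k}\,\chi_{k-1}$. Then $g_0=\Pi_0g$. For $0\le q\le1$, define an operator on $V$ by

$$\langle M(q)g,g\rangle=\sum_kq^k\|g_k\|_2^2.$$

It satisfies $0\le M(0)\le M(q)\le M(1)=\mathrm{Id}$ and $2M'(q)=T^*M(q)T$.

The function $\log\det(M(q)+\varepsilon)$ increases by at most $n\Lambda$ on $[0,1]$. Choose $q$ at which its derivative is at most $n\Lambda$. In an orthonormal eigenbasis of $M=M(q)$, with eigenvalues $\lambda_i$, this says

$$\sum_{i,j}|T_{ij}|^2\frac{\lambda_i}{\lambda_j+\varepsilon}\le2n\Lambda.$$

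Put $\psi(\lambda)=\int_\lambda^1u(u+\varepsilon)^{-2}du$, so that $0\le\psi\le\Lambda$ on $[0,1]$. The function $u\mapsto\lambda/(u+\varepsilon)-\psi(u)$ has derivative $(u-\lambda)/(u+\varepsilon)^2$, so it is smallest at $u=\lambda$. Hence

$$\frac{\lambda_i}{\lambda_i+\varepsilon}\le\frac{\lambda_i}{\lambda_j+\varepsilon}+\psi(\lambda_i)-\psi(\lambda_j).$$

Multiply by $|T_{ij}|^2$, sum, and use Lemma 6:

$$\sum_i\frac{\lambda_i}{\lambda_i+\varepsilon}(TT^*)_{ii}\le2n\Lambda+\operatorname{tr}\big(\psi(M)(TT^*-T^*T)\big)\le4n\Lambda.$$

At least $D$ of the $\lambda_i$ are at least $\varepsilon$. Therefore some $D$ diagonal entries of $TT^*$ have sum at most $8n\Lambda$. The sum of its $D$ smallest eigenvalues is no larger. □

### 4.3. Theoretical Analysis

The next two propositions concern sequences $f=f_n\in\mathcal G_n(\mathbb R^d)$ with $n\to\infty$, $1\le d\le n$ and $\|f\|_\infty=1$. The first shows that a small maximum forces many small singular values.

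**Proposition 8.** *Suppose that $f$ is balanced and $\max_i|z_i|=O(n^2)$. Then there are real numbers $s_0$ and integers $0\le D\le d-1$, depending on $n$, such that*

$$\max f\ge e^{-D/2-o(n)},\qquad\sum_{j\le D}\mu_j(T-s_0)^2=o(n^2).\tag{11}$$

*Proof.* If $\max f\ge1/n$, take $D=0$. Assume that $\max f<1/n$.

*Step 1: a slice with substantial positive mass.* Put

$$F(s,y)=(\Pi_sf)(y)=\sum_ia_ie^{-(s-t_i)^2/4}G(y-w_i).$$

Then $|F|\le\sqrt2$ and $F\le\sqrt2\max f$.

There is a point with $f(s_1,y_1)=-1$. By (1), $f(s,y_1)\le-1/2$ for $|s-s_1|\le c/\sqrt n$. Since $f<1/n$ everywhere, it follows that $\|F\|_\infty\ge c/\sqrt n$ for large $n$.

The function $F(\sqrt2s,y)$ is a balanced member of $\mathcal G_n(\mathbb R^d)$, so its positive part carries half of its $L^1$ norm. Lemma 4 gives

$$\int\|F(s,\cdot)_+\|_1\,ds\ge e^{-O(\omega)}.$$

Outside an interval of length $O(n^2)$ that contains $[-n^2,n^2]$, Lemmas 3 and 4 bound the integrand by $e^{O(n)-cs^2}$. That part of the integral is negligible. Hence for some $s_0$, the function $g=\Pi_{s_0}f$ satisfies

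$$\|g_+\|_1\ge e^{-O(\omega)}.\tag{12}$$

*Step 2: the choice of $D$.* For $v\in\mathbb R^{d-1}$, let $A_v=\langle v,\nabla_y+y\rangle$. Put $\eta=\exp(-n^{2/3})$. The singular value decomposition of $v\mapsto A_vg$ gives a subspace $E$ such that

$$\|A_vg\|_2\ge\eta|v|\quad(v\in E),\qquad\|A_vg\|_2\le\eta|v|\quad(v\in E^\perp).$$

Let $D=\dim E$.

We have $A_vf\in V$ and $\Pi_{s_0}A_vf=A_vg$. Lemma 6, applied in the direction $v$, and Lemma 4 give $\|A_vf\|_2\le e^{O(\omega)}|v|$. Thus $\Pi_{s_0}$ is bounded below by $\eta e^{-O(\omega)}$ on the $D$-dimensional real space $\{A_vf:v\in E\}$. As $\Pi_{s_0}$ is real, the same bound holds on the complex span. Lemma 7 bounds the sum in (11) by $O(n^{5/3})$.

*Step 3: restriction to $E$.* Write $y=(y',y'')\in E\oplus E^\perp$. Project $g$ orthogonally onto the functions of the form $\bar g(y')G(y'')$. The resulting $\bar g$ belongs to $\mathcal G_n(E)$, and the remainder $\varrho=g-\bar g\otimes G$ belongs to $\mathcal G_{2n}$. For an orthonormal basis $(v_j)$ of $E^\perp$, the Hermite expansion in $y''$ gives

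$$\|\varrho\|_2^2\le\tfrac12\sum_j\|A_{v_j}g\|_2^2\le n\eta^2.$$

By Lemma 4, both $\|\varrho\|_1$ and $\|\varrho\|_\infty$ are at most $\eta e^{O(\omega)}$. A second application of Lemma 4, on $E$, gives $\|\varrho(\cdot,0)\|_1\le\eta e^{O(\omega)}$. Since $\omega=o(n^{2/3})$, (12) yields

$$\|g(\cdot,0)_+\|_1\ge\|g_+\|_1-\|\varrho\|_1-\|\varrho(\cdot,0)\|_1\ge e^{-O(\omega)}.$$

Lemma 5 on $E$ now gives $\sqrt2\max f\ge\max g(\cdot,0)\ge e^{-D/2-o(n)}$. □

The second proposition shows that each small singular value removes one centre from the count in Lemma 3.

**Proposition 9.** *Suppose that $\sum_{j\le D}\mu_j(T-s_0)^2=o(n^2)$ and $D/n\to\delta$. Suppose also that all $t_i\le\tau$, and that $R\ge0$ with $R/\sqrt n\to\ell<\infty$. Here $s_0$, $\tau$ and $y$ may depend on $n$. Then for every $\theta>0$,*

$$\limsup\frac1n\log|f(\tau+R,y)|\le(1-\delta)\theta-\tfrac12\ell^2\tanh\theta.\tag{13}$$

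*Proof.* If $\delta=0$, this is Lemma 3. Let $\delta>0$, translate so that $s_0=0$, and pass to a subsequence realizing the upper limit.

Put $N(\rho)=\#\{i:|t_i|\le\rho\sqrt n\}$. Passing to a further subsequence, assume that $N(\rho)/n$ converges for every rational $\rho>0$. Let $\beta$ be the infimum of these limits.

Fix $0<\varepsilon<\delta/10$. Choose a rational $\rho_1\in(0,1)$ whose limit is less than $\beta+\varepsilon$, and let $\rho<\rho_1/4$ be a fixed small positive rational. For large $n$,

$$(\beta-\varepsilon)n\le N(\rho)\le N(\rho_1)\le(\beta+\varepsilon)n.$$

*Step 1: a resolvent bound.* For every real $u$, the mean of $\log(1+(r-u)^{-2})$ over $r\in[\rho,2\rho]$ is at most $2\log(1/\rho)+2\pi$. This follows from $\int_{\mathbb R}\log(1+v^{-2})dv=2\pi$.

Apply this with $u=|t_i|/\sqrt n$ to the centres counted by $N(\rho_1)$. When $|\zeta|\le2\rho\sqrt n$, each other centre contributes a factor at most $1+4/\rho_1^2$ to (10). Hence there is $r\in[\rho,2\rho]$ such that the circle $|\zeta|=r\sqrt n$ contains no $t_i$, and on it the right side of (10) is at most

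$$C_1^n\rho^{-2(\beta+\varepsilon)n},$$

where $C_1$ depends only on $\rho_1$.

All but $o(n)$ of $\mu_1(T),\dots,\mu_D(T)$ are at most $\rho\sqrt n$. On the circle, at least $(\delta-\varepsilon)n+1$ singular values of $T-\zeta$ are therefore at most $3\rho\sqrt n$. Separating the smallest one, we see that the left side of (10) is at least

$$\big(1+n\|(T-\zeta)^{-1}\|^2\big)(3\rho)^{-2(\delta-\varepsilon)n}.$$

Take $\rho$ so small that $\rho^{-2\varepsilon}\ge9C_1$. Then

$$1+n\|(T-\zeta)^{-1}\|^2\le\rho^{-2\kappa n},\qquad\kappa=\beta-\delta+3\varepsilon.\tag{14}$$

In particular $\kappa>0$, so $\beta>0$. Thus $N(\rho)>0$ for large $n$, and $\tau\ge-\rho\sqrt n$.

*Step 2: reduction of the number of centres.* Let $f_0$ be the sum of those terms of $f$ with $|t_i|<r\sqrt n$. For every $k\ge0$,

$$T^kf_0=\frac1{2\pi i}\oint_{|\zeta|=r\sqrt n}\zeta^k(\zeta-T)^{-1}f\,d\zeta.$$

Both $f$ and $T^kf_0$ belong to $\mathcal G_n$. By (14) and Lemma 4, uniformly in $k$,

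$$\|T^kf_0\|_\infty\le e^{O(\omega)}(2\rho\sqrt n)^k\rho^{-\kappa n}.$$

Since $G(s-t)=G(s)G(t)e^{st}$, we have

$$f_0(s,y)=G(s)\sum_{k\ge0}\frac{s^k}{k!}(T^kf_0)(0,y).$$

Discard the terms with $k\ge k_0=\lceil(\kappa+\varepsilon)n\rceil$. For every real $s$, the error is at most

$$e^{O(\omega)}\rho^{\varepsilon n}G(s)e^{2\sqrt n|s|}\le e^{3n}\rho^{\varepsilon n}.$$

Given $K>0$, this is at most $e^{-Kn}$ for all sufficiently small $\rho$.

Thus $f(\cdot,y)$ is uniformly within $e^{-Kn}$ of $(f-f_0)(\cdot,y)+PG$, where $\deg P<k_0$. This function counts as having at most

$$m=n-N(\rho)+k_0\le(1-\delta+5\varepsilon)n+1$$

centres. They are all at most $\max(\tau,0)\le\tau+\rho\sqrt n$. Lemma 3 gives

$$|f(\tau+R,y)|\le2m\exp\big(m\theta-\tfrac12(R-\rho\sqrt n)_+^2\tanh\theta\big)+e^{-Kn}.$$

Let $n\to\infty$, then $\rho\downarrow0$, then $K\to\infty$, and finally $\varepsilon\downarrow0$. □

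**Theorem 10.** *For all $n\ge2$ and $d\ge1$, we have $\mathcal R(n,d)\le C\sqrt n$. If $d_n\ge1$ and $\min(d_n,n)/n\to\alpha$, then*

$$\limsup_{n\to\infty}\frac{\mathcal R(n,d_n)^2}n\le\Psi(\alpha).$$

*Proof.* Let $f$ be balanced with $\|f\|_\infty=1$, and let $x^*$ be a global maximizer at distance $R$ from $\operatorname{conv}Z(f)$. Moving off the affine hull of $Z(f)$ multiplies $f$ by a factor less than one. Since $\max f>0$, the point $x^*$ lies in that hull. We may therefore assume $d\le n$.

We have $\|f_+\|_1=\frac12\|f\|_1$. Lemma 4 and (9) with $p=1/2$ give

$$\max f\ge e^{-Cn}.\tag{15}$$

Lemma 3 with $\theta=1$ now gives $R\le C\sqrt n$.

For the second assertion, consider a sequence with $R/\sqrt n\to\ell>0$. Choose coordinates so that $x^*=(R,0)$ and all $t_i\le0$.

We first bring all centres within $O(n^2)$ of the origin. Start with closed balls of radius $n$ about the centres. Whenever two balls meet, replace them by one ball that contains both and whose radius is at most the sum of theirs. This ends with disjoint balls $B_j$ of total radius at most $n^2$. Let $f_j$ be the sum of the terms with centres in $B_j$, and put $J=\max_j\|f_j\|_\infty$.

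Points outside $B_j$ are at distance at least $n$ from $\operatorname{conv}Z(f_j)$. Since $\frac12\tanh1>\frac13$, Lemma 3 gives, for large $n$,

$$|f-f_j|\le e^{-n^2/3}J\ \text{ on }B_j,\qquad|f|\le e^{-n^2/3}J\ \text{ outside }\textstyle\bigcup_jB_j.$$

It also gives $|f_j|\le e^{-n^2/3}J$ outside $B_j$. Hence $J=1+o(1)$ and $\max f=\max_j\sup f_j+O(e^{-n^2/3})$. By (15), $x^*$ lies in one of the balls, say $B_1$.

Keep $f_1$ fixed. Translate each other $f_j$, together with its ball, into $\{s\le0\}$, so that all balls are disjoint and lie within $O(n^2)$ of the origin. The new sum is balanced, still has $t_i\le0$, and satisfies the same estimates. By (15), its value at $x^*$ is at least half its maximum. Normalize it and call it $f$ again.

Apply Proposition 8, and pass to a subsequence with $D/n\to\delta\le\alpha$. Proposition 9 with $\tau=0$ gives

$$-\frac\delta2\le(1-\delta)\theta-\tfrac12\ell^2\tanh\theta.$$

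For $0<\theta\le1/2$, it follows that

$$\ell^2\le\big(2\theta+(1-2\theta)\delta\big)\coth\theta\le\big(2\theta+(1-2\theta)\alpha\big)\coth\theta.$$

Take the infimum over $\theta$. □

The last theorem shows that this bound is sharp.

**Theorem 11.** *If $d_n\ge1$ and $\min(d_n,n)/n\to\alpha$, then*

$$\lim_{n\to\infty}\frac{\mathcal R(n,d_n)^2}{n}=\Psi(\alpha).$$

*Proof.* By Theorem 10, only the lower bound is needed. Multiplying by a Gaussian in additional variables shows that $\mathcal R(n,d)$ is nondecreasing in $d$. It suffices to construct a uniform limit $f$ of balanced sums, each with at most $n$ centres in $\{s\le0\}$, such that

$$\sup_{s\le R}f<\sup f.\tag{16}$$

Every sufficiently close approximant then also satisfies (16), so all its global maximizers are at distance more than $R$ from its convex hull.

*Case 1: $\alpha=0$.* Let $k=\lfloor n/2\rfloor$, and let $R$ be the largest zero of $H_k$. On the line, put

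$$f(s)=\frac{H_k(s)^2}{s-R}\,G(s).$$

The polynomial factor has degree $2k-1$. Also $\int f=0$, because $H_k$ is orthogonal to $H_k/(s-R)$. Coalescence provides the approximants. The function $f$ is positive exactly on $(R,\infty)$, so (16) holds, and $R^2/n\to2=\Psi(0)$.

*Case 2: $\alpha>0$.* Fix $0<\delta<\min(\alpha,\alpha_*)$ and $0<\theta<\theta_\delta$. Put

$$D=\lfloor\delta n\rfloor,\qquad k=\Big\lfloor\frac{n-D-3}2\Big\rfloor,\qquad R=\sqrt{4k+2}\cosh\theta-1.$$

For large $n$ we have $D+1\le d_n$. On $\mathbb R\times\mathbb R^D$, define

$$f(s,y)=\Big[|y|^2-D+1+\Big(\frac sR-1\Big)H_k(s)^2\Big]G(s)G(y).\tag{17}$$

The polynomial $1+(s/R-1)H_k^2$ has degree $2k+1$ and Gaussian mean zero. Its contribution is thus a uniform limit of balanced sums with $2k+2$ centres on the nonpositive $s$-axis, including the origin.

Let $v_0,\dots,v_D$ be the unit vertices of a regular simplex in $\mathbb R^D$. The average of the $v_j$ is $0$, and the average of the $v_jv_j^T$ is $\mathrm{Id}/D$. By Taylor's formula, uniformly in $y$,

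$$(|y|^2-D)G(y)=\lim_{h\downarrow0}\frac{2D}{h^2}\Big(\frac1{D+1}\sum_jG(y-hv_j)-G(y)\Big).$$

These sums are balanced and require $D+1$ further centres. The total is $2k+D+3\le n$.

For $s\le R$, the term containing $H_k$ in (17) is nonpositive. Hence

$$\sup_{s\le R}f\le\max_{u\ge0}(u-D+1)e^{-u/2}=2e^{-(D+1)/2}=e^{-\delta n/2+o(n)}.$$

On the other hand,

$$f(R+1,0)=\Big(\frac{H_k(R+1)^2}{R}-D+1\Big)G(R+1)=\exp\Big(-\frac{(1-\delta)n}2(\sinh2\theta-2\theta)+o(n)\Big).$$

Here we used (3). The term $(D-1)G(R+1)$ is negligible because $2\cosh^2\theta>\sinh2\theta-2\theta$.

Since $\theta<\theta_\delta$, we have $(1-\delta)(\sinh2\theta-2\theta)<\delta$. Thus (16) holds for large $n$, with $R^2/n\to2(1-\delta)\cosh^2\theta$. Let $\theta\uparrow\theta_\delta$ and then $\delta\uparrow\min(\alpha,\alpha_*)$, and use (6). □

## 5. Examples

### 5.1. Necessity of the Hypotheses

*Case 1: no equality constraint.* The two-term sum

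$$e^{-L-1/2}G(s)-G(s+1)=e^{-1/2}G(s)\big(e^{-L}-e^{-s}\big)$$

is positive exactly for $s>L$. Its global maximizer can therefore be arbitrarily far from the centres $0$ and $-1$.

*Case 2: local maximizers.* Fix $L\ge0$. For small $\varepsilon>0$, the balanced sum

$$\varepsilon G(s)-(1+\varepsilon)G(s+1)+G(s+2)$$

is negative at $L$, is positive for large $s$, and tends to zero. It has a local maximizer beyond $L$. So no analogous bound holds for local maximizers, even with three support vectors.

### 5.2. Values of the Constant

Table 1 lists values obtained from (6).

TABLE 1: The limit of $\mathcal R(n,d)^2/n$ when $\min(d,n)/n\to\alpha$.

| $\alpha$ | 0 | 0.0013 | 0.0106 | 0.0354 | 0.0810 | $\ge0.1491$ |
|---|---|---|---|---|---|---|
| Optimal $\theta$ in (5) | $\to0$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
| $\Psi(\alpha)$ | 2 | 2.017 | 2.059 | 2.108 | 2.148 | 2.164 |

In unrestricted dimension, the extremal construction places about 15% of the support vectors on a small simplex and the rest on a short segment. These are asymptotic worst-case values, approached by tightly clustered inputs. The proof gives no explicit rate of convergence, so they are not numerical bounds for a small data set such as the 23 experiments of [1].
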